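# Which function classes admit the iterated logarithm rate in regression at a fixed point?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dony and Einmahl proved a bounded law of the iterated logarithm, uniform in the bandwidth, for kernel regression estimators at a fixed point indexed by a VC-type class. We determine exactly how far the VC assumption can be relaxed. Let $r(k)$ be the largest expected uniform error of the empirical mean of $k$ responses, over the absolutely continuous laws that obey the moment condition. Their law holds for all admissible distributions if and only if $r(k)=O(\sqrt{\log\log k/k})$. If this fails, no estimator at all attains their almost sure rate for Hölder regression functions of order $\alpha\le1$. This follows from a lower bound showing that, for a uniform design, the Nadaraya–Watson estimator is minimax up to an absolute constant for every countable class. We also construct a bounded class for which the Donsker property, imposed with a fixed constant on the marginal law and on every conditional law, yields only the minimax rate $n^{-\alpha/(2\alpha+2d)}$, as if the dimension $d$ of the design had doubled.

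*Keywords and phrases:* kernel regression, uniform in bandwidth, minimax lower bounds, Donsker classes, moment inequalities.

*AMS subject classifications:* 62G08, 62C20, 60F15.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with $X\in\mathbb R^d$, and fix $t\in\mathbb R^d$. We want to estimate $m_\varphi(t)=\mathbb E[\varphi(Y)\mid X=t]$ simultaneously for all $\varphi$ in a class $\mathcal F$ with envelope $F$. The basic statistic is

$$\hat\varphi_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}{h}\Big).$$

Dividing it by its value for $\varphi\equiv1$ gives the Nadaraya–Watson estimator. Throughout, $\|\cdot\|$ is the supremum norm over $\varphi\in\mathcal F$.

For deterministic bandwidths, laws of the iterated logarithm (LIL) at a point are due to Hall [14], Deheuvels and Mason [3] and Einmahl and Mason [11]. Bounds that are uniform in the bandwidth were obtained on compact sets in [12]. Dony and Einmahl [7] then proved the pointwise result

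$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_0}\frac{\sqrt{nh^d}\,\|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)\|}{\sqrt{\log\log n}}<\infty\quad\text{a.s.}\tag{1.1}$$

for VC-type classes, under conditions recalled in Section 2. Under Hölder smoothness of order $\alpha$ it gives the almost sure rate $(\log\log n/n)^{\alpha/(2\alpha+d)}$. Their proof localizes the inequality

$$\mathbb E\Big\|\sum_{i=1}^k\big(\varphi(Y_i)-\mathbb E\varphi(Y)\big)\Big\|\le C\sqrt{k\,\mathbb EF^2(Y)},\tag{$\triangle$}$$

which VC-type classes satisfy for every law of $Y$.

Other results for local empirical processes also rest on sufficient entropy conditions, either uniform entropy [11] or bracketing [22]. For ordinary empirical processes more is known. The LIL reduces to a bound in probability [16, Chapter 8], and conditions such as $(\triangle)$ are tied to type 2 and to universal Donsker classes [9, 24].

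The lower bounds for arbitrary regression estimators that we know concern particular classes. Stone [18] treats a single function, and [6, 19] treat the Wasserstein distance, the latter up to logarithmic factors. For a Gaussian mean without covariates, a lower bound in an arbitrary norm is given in [4].

Our purpose is to find the limits of (1.1) as the class grows. We prove a lower bound for all estimators and all classes, and deduce a necessary and sufficient condition for (1.1). It is strictly weaker than $(\triangle)$, whereas $(\triangle)$ itself characterizes the classical rate in expectation. We then show that it is not enough to assume $(\triangle)$ for the marginal and conditional laws of the response.

## 2. Main results

The response takes values in a space with a $\sigma$-finite measure $\lambda$, and $(X,Y)$ always has a density with respect to $dx\otimes\lambda$. In [7], $\lambda$ is Lebesgue measure on $\mathbb R$. We take $\mathcal F$ countable with a finite measurable envelope $F$. For (1.1), pointwise measurable classes reduce to this case.

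Write $P_x$ for the conditional law of $Y$ given $X=x$, put $m(x)=(P_x\varphi)_{\varphi\in\mathcal F}$, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. We read $\log\log u$ as $1$ when $u<16$.

We keep the remaining assumptions of [7]. The kernel satisfies

**(K)** $|K|\le\kappa$, $\int K=1$, $K$ vanishes outside $[-1/2,1/2]^d$, and its dilations form a pointwise measurable VC-type class with envelope $\kappa$.

Here VC-type means that the $L_2(Q)$ covering numbers at radius $\kappa\delta$ are bounded by a fixed polynomial in $1/\delta$, uniformly over probability measures $Q$. The moment condition and the smallest bandwidth are given, with $c>0$, by one of

**(V.a)** $V=F^p$ for some $p>2$, and $a_n^d=cn^{-1}(\log n)^{2/(p-2)}$;

**(V.b)** $V=e^{sF}$ for some $s>0$, and $a_n^d=cn^{-1}\log\log n$.

A law of $(X,Y)$ is *admissible* if the density $f_X(x)$ and $P_xV$ are bounded on the cube $t+[-b_0/2,b_0/2]^d$.

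Fix a law $P_*\ll\lambda$ and a number $0<M<\infty$ with $P_*V\le M/2$. Let $\hat P_k$ be the empirical measure of $k$ observations from $P$, and define

$$\mathcal P_M=\{P\ll\lambda:PV\le M\},\qquad r_P(k)=\mathbb E\|\hat P_k-P\|,\qquad r(k)=\sup_{P\in\mathcal P_M}r_P(k).$$

For real $u>0$ put $r(u)=r(\lceil u\rceil)$. We exclude the trivial case $r(1)=0$. The order of $r$ does not depend on $M$, by Lemma 3.1.

**Theorem 2.1 (Upper bound for an arbitrary class).** *Assume (K), and either (V.a) or (V.b). For every admissible law,*

$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_0}\frac{\|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)\|}{r(nh^d)+\sqrt{\log\log n/(nh^d)}}<\infty\quad\text{a.s.}$$

Our main result says that no estimator avoids the term $r(nh^d)$. Fix $0<\alpha\le1$ and let $I=t+[-1/2,1/2]^d$. Let $\mathcal M$ be the set of laws under which $X$ is uniform on $I$ and

$$P_x\in\mathcal P_M,\qquad\|m(x)-m(x')\|\le|x-x'|^\alpha,\qquad x,x'\in I.$$

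An estimator $T_n$ is any measurable $\mathbb R^{\mathcal F}$-valued function of the first $n$ observations. Put

$$\rho_n=\inf_{0<h\le1}\max\{h^\alpha,\ r(nh^d)\}.$$

**Theorem 2.2 (Lower bound for all estimators).** *Let $V\ge0$ be any finite measurable function such that $F/(1+V)$ is bounded.*

*(a) There is an absolute constant $c_0>0$ such that for all $n$,*

$$c_0\,\rho_n\le\inf_{T_n}\sup_{\mathcal M}\mathbb E\|T_n-m(t)\|\le6\rho_n.$$

*The upper bound holds with the infimum restricted to Nadaraya–Watson estimators with the box kernel.*

*(b) Let $\gamma_n>0$ satisfy $\liminf\gamma_n/\rho_n=0$. For every sequence of estimators there is a law in $\mathcal M$ under which*

$$\limsup_{n\to\infty}\|T_n-m(t)\|/\gamma_n=\infty\quad\text{a.s.}$$

In particular, $c_0$ does not depend on $\mathcal F$, $V$, $M$, $\alpha$ or $d$.

**Corollary 2.3 (The exact replacement for the VC condition).** *Assume (K), and either (V.a) or (V.b). The following are equivalent.*

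*(i) $r(k)=O(\sqrt{\log\log k/k})$.*

*(ii) Relation (1.1) holds for every admissible law.*

*(iii) Some sequence of estimators satisfies $\|T_n-m(t)\|=O\big((\log\log n/n)^{\alpha/(2\alpha+d)}\big)$ a.s. under every law in $\mathcal M$.*

*(iv) $\|\hat P_n-P\|=O(\sqrt{\log\log n/n})$ a.s. for every $P\ll\lambda$ with $PV<\infty$.*

**Corollary 2.4 (Necessity of $(\triangle)$).** *Let $V=F^2$. The minimax risk over $\mathcal M$ is $O(n^{-\alpha/(2\alpha+d)})$ if and only if $(\triangle)$ holds, with envelope $1\vee F$ and a single constant, for all laws $P\ll\lambda$ with $PF^2<\infty$.*

**Examples 2.5.** The following classes are bounded, and we take $M$ so large that the moment constraint is void.

(a) *Sets.* A countable class of indicators satisfies (i) if and only if it is a VC class outside some $\lambda$-null set. Otherwise no estimator attains any rate $\gamma_n\to0$ throughout $\mathcal M$. For sets, then, the hypothesis of [7] can be improved only by a null set.

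(b) *Beyond Donsker classes.* Let $\beta_i\downarrow0$, and let $\mathcal F$ consist of the finite sums $\sum\pm\beta_i1_{[i,i+1)}$ on $\mathbb R$ over distinct indices $i\ge1$. Then

$$r(k)\asymp\Big(\frac1k\sum_{i\le k}\beta_i^2\Big)^{1/2}.$$

For $\beta_i^2=1/(i\log(i+1))$, relation (1.1) holds for all admissible laws, although $(\triangle)$ fails and $\mathcal F$ is not Donsker for some $P\ll\lambda$. An extra factor $(\log\log i)^\delta$ in $\beta_i^2$, with any $\delta>0$, destroys (i)–(iv).

(c) *Wasserstein distance.* For the 1-Lipschitz functions on $[0,1]^q$ vanishing at the origin, (ii) holds exactly when $q=1$. The minimax risk has exact order $(\log n/n)^{\alpha/(2\alpha+d)}$ for $q=2$, and $n^{-\alpha/(q\alpha+d)}$ for $q\ge3$.

Condition (i) involves all laws in $\mathcal P_M$. It is observed in [7] that $(\triangle)$ is needed only for the law conditioned on the window. One might hope that it is enough to check it for the law of $Y$ and for the laws $P_x$. This is false.

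For a class with $F\equiv1$ take $V=0$. Let $\mathcal D$ consist of the laws in $\mathcal M$ such that

$$\mathcal F\text{ is }P\text{-Donsker}\quad\text{and}\quad r_P(k)\le18/\sqrt k\ \text{ for all }k\tag{2.1}$$

whenever $P$ is the law of $Y$ or one of the $P_x$, $x\in I$. The *digit class* $\{\varphi_j:j\ge0\}$ on $\mathbb R$ is defined by the balanced ternary expansion

$$\lfloor y\rfloor=\sum_j\varphi_j(y)3^j,\qquad\varphi_j(y)\in\{-1,0,1\}.$$

**Theorem 2.6 (The Donsker property does not localize).** *Put $\pi_n=n^{-\alpha/(2\alpha+2d)}$.*

*(a) For every class with $F\equiv1$, the minimax risk at $t$ over $\mathcal D$ is at most $C\pi_n$. For the digit class it is at least $\pi_n/C$. Here $C$ is an absolute constant.*

*(b) Take the digit class, $0<\gamma_n=o(\pi_n)$, and any estimators $T_n(x)$ that are jointly measurable in $x$ and the data. There is a law in $\mathcal D$ such that, for $x=t$ and for almost every $x\in I$,*

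$$\limsup_{n\to\infty}\|T_n(x)-m(x)\|/\gamma_n=\infty\quad\text{a.s.}$$

Applying (b) to a kernel estimator with $h=(\log\log n/n)^{1/(2\alpha+d)}$ gives one law in $\mathcal D$ for which (1.1) fails at almost every point of $I$.

Section 3 contains the moment inequalities that we need. The results above are proved in Section 4.

## 3. Moment inequalities

Let $\varepsilon_i$ be independent Rademacher variables. For a sample from $P$, symmetrization [21, Section 2.3] gives

$$\tfrac12\,k\,r_P(k)\le\mathbb E\Big\|\sum_{i\le k}\varepsilon_i\varphi(Y_i)\Big\|\le2k\,r_P(k)+\sqrt k\,PF.\tag{3.1}$$

Products $k\,r_P(k)$ are read as $0$ when $k=0$.

**Lemma 3.1.** *The following hold for laws under which $F$ is integrable.*

*(a) $r_P(k)$ is nonincreasing and $k\,r_P(k)$ is nondecreasing. Hence $j\,r(j)\le(j+k)\,r(k)$ for all $j,k\ge1$.*

*(b) If $P'=wP+(1-w)P''$ and $\nu$ is Binomial$(n,w)$, then*

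$$n\,r_{P'}(n)\ge\tfrac12\,\mathbb E[\nu\,r_P(\nu)]\ge\tfrac12\,wn\,r_P(n).$$

*(c) $\|P-P'\|\le2r(1)$ for $P,P'\in\mathcal P_M$.*

*Proof.* (a) Both statements follow from Jensen's inequality. For the first, write $\hat P_{k+1}$ as the average of its leave-one-out versions.

(b) Condition on which observations come from $P$. The centered sum is then $A+B$, where $A$ is the sum of the $\nu$ terms $\delta_{Y_i}-P$ and $B$ is independent of $A$. Since $A$ has mean zero, $\mathbb E\|B\|\le\mathbb E\|A+B\|$. Thus $\mathbb E\|A\|\le2\mathbb E\|A+B\|$. Now use (a).

(c) Jensen's inequality, given the component drawn, shows that $r_{(P+P')/2}(1)\ge\|P-P'\|/2$. ∎

Taking $P''=P_*$ and $w=M/(2M')$ in (b) shows that replacing $M$ by $M'>M$ multiplies $r$ by at most $4M'/M$.

The next lemma replaces Theorems 3.1 and 3.2 of [7], from which we take the idea of conditioning on the number of points in the window. We separate the class from the kernel by a special case of Maurer's contraction inequality [17].

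**Fact 3.2.** *Let $\psi_i,u_i,v_i$ be bounded real functions on a countable set, with*
$$|\psi_i(z)-\psi_i(z')|\le|u_i(z)-u_i(z')|+|v_i(z)-v_i(z')|.$$
*Then*

$$\mathbb E\sup_z\sum_{i\le n}\varepsilon_i\psi_i(z)\le2\,\mathbb E\sup_z\sum_{i\le n}\varepsilon_iu_i(z)+2\,\mathbb E\sup_z\sum_{i\le n}\varepsilon_iv_i(z).$$

For $B\subset\mathbb R^d$ let $\mathcal G_B$ be the class of functions $\varphi(y)K((t-x)/h)1_B(x)$ with $\varphi\in\mathcal F$ and $h>0$. Put $S_n(g)=\sum_{i\le n}(g(X_i,Y_i)-\mathbb Eg(X,Y))$.

**Lemma 3.3.** *Assume (K), and either (V.a) or (V.b). Suppose that $P_xV\le M$ on $B$, and let $\mu\ge1\vee n\mathbb P\{X\in B\}$. Then*

$$\mathbb E\|S_n\|_{\mathcal G_B}\le C\big(\mu\,r(\mu)+\sqrt\mu\big),$$

*where $C$ does not depend on $n$, $B$ or $\mu$.*

*Proof.* Restrict $h$ to a countable set, symmetrize, and replace $\mathcal F$ by $\mathcal F\cup-\mathcal F$ to remove the absolute values. Given the data, apply Fact 3.2 with

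$$u_i=\kappa\,\varphi(Y_i)1_B(X_i),\qquad v_i=F(Y_i)1_B(X_i)K((t-X_i)/h).$$

For the $v$-term use Dudley's entropy bound [21, Corollary 2.2.8] and (K), with $Q$ proportional to $\sum F^2(Y_i)1_B(X_i)\delta_{X_i}$. This term is at most $C(\sum F^2(Y_i)1_B(X_i))^{1/2}$, whose expectation is at most $C\sqrt\mu$.

For the $u$-term condition on the number $\nu$ of design points in $B$. The corresponding responses are i.i.d. with a law in $\mathcal P_M$. By (3.1) this term contributes at most $C\,\mathbb E[\nu\,r(\nu)+\sqrt\nu]$. Apply Lemma 3.1(a) with $k=\lceil\mu\rceil$. ∎

The lower bound needs an inequality in the opposite direction. It converts a law for which the empirical mean is inaccurate into a family of perturbations that respect the moment constraint. Let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $[-1,1]$.

**Lemma 3.4.** *Let $V$ be as in Theorem 2.2, $k\ge1$ and $0<\omega\le r(k)/16$. There are laws $Q_i,Q_i'\ll\lambda$, $i\le k$, such that, with $\Delta_i=(Q_i-Q_i')/(2k)$,*

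$$\frac1k\sum_{i\le k}(Q_i+Q_i')V\le3M,\qquad\mathbb E\Big\|\sum_{i\le k}\sigma_i\Delta_i\Big\|=\omega.$$

*Proof.* Choose $P\in\mathcal P_M$ and a finite $\mathcal F_0\subset\mathcal F$ with $\mathbb E\|\hat P_k-P\|_{\mathcal F_0}\ge\frac34r(k)$. Partition the response space into countably many measurable cells on which every member of $\mathcal F_0$ oscillates by at most $r(k)/8$.

Draw $Y_i,Y_i'$ independently from $P$. Let $Q_i$ and $Q_i'$ be $P$ conditioned on the cells containing $Y_i$ and $Y_i'$. Define the random variables

$$Z=\frac1k\sum_i(Q_i+Q_i')V,\qquad W=\mathbb E_\sigma\Big\|\sum_i\sigma_i\Delta_i\Big\|.$$

Then $\mathbb EZ\le2M$. The differences $\delta_{Y_i}-\delta_{Y_i'}$ are symmetric and $\mathbb E|\sigma_i|=1/2$, so Jensen's inequality gives

$$\mathbb E\Big\|\frac1k\sum_i\sigma_i(\delta_{Y_i}-\delta_{Y_i'})\Big\|_{\mathcal F_0}\ge\tfrac38\,r(k).$$

Replacing the point masses by $Q_i,Q_i'$ costs at most $r(k)/8$. Hence $\mathbb EW\ge r(k)/8$. Since $\mathbb E(2M+Z)\le4M$, some realization satisfies $Z<\infty$ and

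$$W\ge\frac{r(k)}8\cdot\frac{2M+Z}{4M}.$$

Fix it. Then $\theta=\omega/W$ is at most $2M/(2M+Z)$. Replace each of the $2k$ laws $Q$ by $\theta Q+(1-\theta)P_*$. This turns $W$ into $\omega$, and $Z$ into at most $\theta Z+M\le3M$. ∎

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

With Lemma 3.3 available, the blocking argument of [7] applies. It uses two inequalities, from [10, Theorem 3.1] and [23, Section 3.3]; see also [7, Facts 4.1 and 4.2].

**Fact 4.1.** *Let $\mathcal G$ be pointwise measurable with envelope $G$, and let $\mathbb EG^2\le v$. For $u>0$ put*
$$\Pi(u)=\mathbb P\Big\{\max_{j\le n}\|S_j\|_{\mathcal G}\ge2\mathbb E\|S_n\|_{\mathcal G}+u\Big\}.$$

*(a) For $p>2$, $\ \Pi(u)\le\exp(-u^2/(3nv))+C_p\,n\,\mathbb EG^p/u^p$.*

*(b) If $\mathbb EG^j\le j!\,vH^{j-2}/2$ for all $j\ge2$, then $\Pi(u)\le\exp(-c_1\min\{u^2/(nv),u/H\})$ for an absolute constant $c_1>0$.*

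We may assume that $P_xV\le M$ on $t+[-b_0/2,b_0/2]^d$. Put

$$h_j^d=2^{-j}b_0^d,\qquad B_j=t+[-h_j/2,h_j/2]^d,\qquad\mu_{lj}=2^lh_j^d.$$

For large $l$ consider the $O(l)$ indices $j\ge0$ with $h_j\ge a_{2^l}$. Apply Fact 4.1 to $\mathcal G_{B_j}$ with $G=\kappa F1_{B_j}$, $n=2^l$, $v=Ch_j^d$ and $u=A\sqrt{\mu_{lj}\log l}$, where $A\ge1$.

Under (V.a), the probability is at most
$$l^{-A^2/C}+C\mu_{lj}^{1-p/2}(\log l)^{-p/2}.$$
The $\mu_{lj}$ form a geometric progression in $j$ and are bounded below by a multiple of $l^{2/(p-2)}$. The second terms therefore sum over $j$ to $O(l^{-1}(\log l)^{-p/2})$.

Under (V.b), take $H=\kappa/s$. Now $\mu_{lj}$ is bounded below by a multiple of $\log l$, so the probability is at most $l^{-A/C}$.

In both cases the probabilities are summable over $(l,j)$ when $A$ is large. By the Borel–Cantelli lemma and Lemma 3.3, almost surely for all large $l$ and all these $j$,

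$$\max_{n\le2^l}\|S_n\|_{\mathcal G_{B_j}}\le C\big(\mu_{lj}\,r(\mu_{lj})+\sqrt{\mu_{lj}\log l}\big).$$

If $2^{l-1}<n\le2^l$ and $a_n\le h\le b_0$, then $h_{j+1}<h\le h_j$ for one of these $j$. The indicator of $B_j$ is redundant for such $h$, and $\mu_{lj}/4\le nh^d\le\mu_{lj}$. Divide by $nh^d$ and use the monotonicity of $r$. ∎

### 4.2. Proof of Theorem 2.2

*Upper bound.* Fix $h\le1$ and put $k=\lceil nh^d\rceil$. Let $\nu$ count the design points in $t+[-h/2,h/2]^d$. Let $T_n$ be the empirical mean of the corresponding $\varphi(Y_i)$, and set $T_n=P_*$ if $\nu=0$. By Lemma 3.1(a) when $\nu\ge1$, and Lemma 3.1(c) when $\nu=0$,

$$\mathbb E\big[\|T_n-m(t)\|\ \big|\ \nu\big]\le h^\alpha+\Big(1+\frac{2k}{\nu+1}\Big)r(k).$$

Since $\mathbb E(\nu+1)^{-1}\le\min\{1,1/(nh^d)\}\le2/k$, the risk is at most $h^\alpha+5r(k)$. Take the infimum over $h$.

*A Bayesian lemma.* We hide independent parameters in mixture components that the sample is unlikely to visit. This is a classical device in pattern recognition [5, Chapters 7 and 14]. To use it in an arbitrary norm we need the small ball inequality of Latała [15]; see also Guédon [13].

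**Fact 4.2.** *If $\xi$ is a log-concave random vector in a finite-dimensional normed space and $\mathbb E\|\xi\|>0$, then $\mathbb P\{\|\xi\|\le\delta\,\mathbb E\|\xi\|\}\le C_2\delta$ for all $\delta>0$, with an absolute constant $C_2$.*

Take the laws of Lemma 3.4, and a measurable $b:I\to[0,1]$ with $b(t)=1$ that vanishes outside a set of volume at most $k/n$. Define

$$H_x^\sigma=\frac1k\sum_{i\le k}\Big(\frac{1+b(x)\sigma_i}2\,Q_i+\frac{1-b(x)\sigma_i}2\,Q_i'\Big)=H_x^0+b(x)\sum_{i\le k}\sigma_i\Delta_i.\tag{4.1}$$

The law $H^0_x$ does not depend on $x$, and $H_x^\sigma V\le3M$.

**Lemma 4.3.** *Let $X$ be uniform on $I$ and $P_x=(1-w)R_x+wH_x^\sigma$, where $0<w\le1$, the laws $R_x$ do not depend on $\sigma$, and $R_tF<\infty$. Under the joint law of $\sigma$ and the sample, every estimator satisfies*

$$\mathbb P\{\|T_n-m(t)\|\le\delta w\omega\}\le2w+2C_2\delta.$$

*Proof.* Generate each response by first drawing a label. The label is $0$ with probability $1-w$, and equals each $i\le k$ with probability $w/k$. Let $S\subset\{1,\dots,k\}$ be the set of nonzero labels drawn at design points where $b>0$. Then $\mathbb E|S|\le wk$, and $S$ is uniformly distributed given its size.

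For $U\subset\{1,\dots,k\}$ put $\psi(U)=\mathbb E\|\sum_{i\in U}\sigma_i\Delta_i\|$. This set function is increasing and subadditive. If $S_1$ and $S_2$ are disjoint, their complements cover $\{1,\dots,k\}$, so
$$\psi(S_1^c)+\psi(S_2^c)\ge\omega.$$
Cut a random permutation of $\{1,\dots,k\}$ into $\lfloor k/j\rfloor$ disjoint sets of size $j\ge1$. Each is uniformly distributed, and at most one has a complement with $\psi<\omega/2$. Therefore

$$\mathbb P\{\psi(S^c)<\omega/2\mid|S|=j\}\le1/\lfloor k/j\rfloor\le2j/k.$$

The event is impossible for $j=0$, so $\mathbb P\{\psi(S^c)<\omega/2\}\le2w$.

Now condition on the sample, the labels and $(\sigma_i)_{i\in S}$. The other $\sigma_i$ remain independent and uniform, and

$$T_n-m(t)=z-w\sum_{i\notin S}\sigma_i\Delta_i$$

for a fixed $z$. We may assume that $\|z\|<\infty$. This vector is log-concave, and by symmetry its expected norm is at least $w\psi(S^c)$. Apply Fact 4.2 on the event $\psi(S^c)\ge\omega/2$. ∎

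*Choice of parameters.* If $\rho_n\le1$, define $h$ by $h^\alpha=\rho_n/2$ and put

$$k=\lceil nh^d\rceil,\qquad b(x)=(1-2|x-t|/h)_+^\alpha.$$

If $\rho_n>1$, put $k=n$ and $b\equiv1$. In both cases the definition of $\rho_n$ gives $r(k)\ge\rho_n$, and $b$ has Hölder constant at most $4/\rho_n$.

Use Lemma 3.4 with $\omega=\rho_n/16$, and call the resulting family (4.1) $H_x^{n,\sigma}$. The Hölder constant of $x\mapsto H_x^{n,\sigma}$ in the norm $\|\cdot\|$ has expectation at most $1/4$ over $\sigma$.

*Lower bound in (a).* Take $P_x=\frac56P_*+\frac16H_x^{n,\sigma}$. Then $P_xV\le M$, and by Markov's inequality the law belongs to $\mathcal M$ with probability at least $23/24$. Lemma 4.3 with $\delta=1/(12C_2)$ shows that the error exceeds $\delta\rho_n/96$ with probability at least $1/2$. So for some law in $\mathcal M$ it does so with probability at least $11/24$.

*Proof of (b).* Choose $n_1<n_2<\cdots$ with $\gamma_{n_l}\le8^{-l}\rho_{n_l}$. With $w_l=2^{-l}/6$ and independent vectors $\sigma^l$, put

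$$P_x=\tfrac56P_*+\sum_{l\ge1}w_lH_x^{n_l,\sigma^l}.$$

Again the law belongs to $\mathcal M$ with probability at least $23/24$. Condition on all the vectors except $\sigma^l$ and apply Lemma 4.3 with $\delta=2^{-l}$. This gives

$$\mathbb P\{\|T_{n_l}-m(t)\|\le4^{-l}\rho_{n_l}/96\}\le C2^{-l}.$$

Thus $\|T_{n_l}-m(t)\|/\gamma_{n_l}\to\infty$ almost surely under the joint law. By Fubini's theorem the same holds for almost every fixed value of $(\sigma^l)$, and hence for some law in $\mathcal M$. ∎

### 4.3. Proofs of the corollaries

*Proof of Corollary 2.3.* Put $\gamma_n=(\log\log n/n)^{\alpha/(2\alpha+d)}$. Theorem 2.1 shows that (i) implies (ii). If (ii) holds, the estimator $\hat\varphi_{n,h}(t)$ with $h=\gamma_n^{1/\alpha}$ gives (iii), because its bias under $\mathcal M$ is at most $\kappa h^\alpha$.

Assume (iii). By Theorem 2.2(b), $\rho_n<A\gamma_n$ for some $A$ and all $n$. Since $r$ is nonincreasing, it follows that $r(u_n)\le A\gamma_n$, where

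$$u_n=n(A\gamma_n)^{d/\alpha}=A^{d/\alpha}\gamma_n^{-2}\log\log n.$$

We have $u_n\to\infty$, $u_{n+1}/u_n\to1$ and $\log\log u_n\sim\log\log n$. This proves (i).

Next, (i) implies (iv). Apply Theorem 2.1 with the box kernel, $h=b_0=1$, and $X$ uniform on $I$ and independent of $Y$.

Finally, if (i) fails, choose $n_l\uparrow\infty$ and $P^{(l)}\in\mathcal P_M$ with
$$r_{P^{(l)}}(n_l)\ge4^l\sqrt{\log\log n_l/n_l}.$$
For $P=\sum_l2^{-l}P^{(l)}$, Lemma 3.1(b) gives $r_P(n_l)\ge2^{l-1}\sqrt{\log\log n_l/n_l}$. The Efron–Stein inequality gives $\operatorname{Var}\|\hat P_n-P\|\le2PF^2/n$. By Chebyshev's inequality, (iv) fails for $P$. ∎

*Proof of Corollary 2.4.* Theorem 2.2(a) and the preceding calculation, with $\log\log n$ replaced by $1$, show that the stated risk bound is equivalent to $r(k)=O(k^{-1/2})$. The latter clearly follows from $(\triangle)$.

Conversely, assume $r(k)=O(k^{-1/2})$, and fix $P$ and $k$. Put
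$$w=\min\{1,M/(2PF^2)\},\qquad P'=wP+(1-w)P_*,\qquad n=\lceil k/w\rceil.$$
Then $P'\in\mathcal P_M$, and a Binomial$(n,w)$ variable is at least $k$ with probability at least $1/2$. Lemma 3.1 yields

$$k\,r_P(k)\le4n\,r(n)\le C\sqrt{k/w}\le C'\sqrt{k\,P(1\vee F)^2}.\qquad∎$$

### 4.4. Verification of Examples 2.5

(a) If the class is VC outside a null set, then $r(k)=O(k^{-1/2})$. Otherwise, remove the countably many null atoms of the algebras generated by finite subfamilies. Some $2k$ of the remaining points are shattered by a finite subfamily, and their atoms have positive measure. Take $P\ll\lambda$ giving mass $1/(2k)$ to each of these atoms. A set that picks out exactly the sampled atoms shows that $\|\hat P_k-P\|\ge1/2$. Thus $\rho_n\ge1/2$, and Theorem 2.2(b) applies.

(b) Put $p_i=P[i,i+1)$ and $\Sigma_k=\sum_{i\le k}\beta_i^2$. Then $\|\hat P_k-P\|=\sum_i\beta_i|\hat p_i-p_i|$, so

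$$r_P(k)\le\sum_{i\le k}\beta_i\sqrt{p_i/k}+2\beta_k\le3\sqrt{\Sigma_k/k}.$$

For the reverse bound take $p_i=\beta_i^2/(4\Sigma_k)+1/(4k)$ for $i\le k$, and put the remaining mass on $[0,1)$. Since $1/(4k)\le p_i\le1/2$, comparison of second and fourth moments shows that $\mathbb E|\hat p_i-p_i|$ is at least a constant multiple of $\sqrt{p_i/k}$. Summing gives the claim.

If $\sum\beta_i^2=\infty$, there is a law with $\sum\beta_i\sqrt{p_i}=\infty$. For this law $\sqrt k\,r_P(k)\to\infty$ by Fatou's lemma, so the bounded class $\mathcal F$ is not $P$-Donsker.

(c) Pass to a countable uniformly dense subclass. The order of $r(k)$ is $k^{-1/2}$ for $q=1$, $\sqrt{\log k/k}$ for $q=2$, and $k^{-1/q}$ for $q\ge3$ [1, 2, 8]. The upper bounds hold for all laws on the cube, and the uniform law attains them. Substitute these orders into $\rho_n$. ∎

### 4.5. Proof of Theorem 2.6

*Upper bound.* Use the box kernel. After symmetrization, the contraction principle removes the indicator of the window. Then (3.1) and (2.1) for the law of $Y$ give

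$$\mathbb E\|\hat\varphi_{n,h}(t)-m(t)\|\le h^\alpha+\frac{74}{\sqrt n\,h^d}.$$

Take $h=n^{-1/(2\alpha+2d)}$.

*The construction.* Each window will have its own large set of digits. For fixed $x$ these digits are driven by a single uniform variable, but in the sample they look independent.

Fix $n$ and a weight $w\in(0,1)$. Let $R$ be the least odd integer with $R^{2\alpha+2d}\ge3n$, and put
$$h=1/R,\qquad N=R^d\ge3,\qquad D=2^N.$$
Then $h^\alpha\ge\pi_n/6$. Partition $I$ into $N$ cubes of side $h$. The point $t$ is the center of one of them. For $x$ in a cube $B$, let
$$g(x)=\tfrac12\operatorname{dist}(x,B^c)^\alpha.$$
Also partition $I$ into finitely many sets $E$ of volume at most $w/n^2$.

The parameters are signs $\theta_{B,j}$ and shifts $\tau_{E,j}\in[0,1)$, for $j\le D$. Assign a separate digit position to each pair $(B,j)$. For $x\in B\cap E$, define a law $L_x$ as follows. Draw $U$ uniformly from $[0,1)$ and set

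$$\varphi_{B,j}(Y)=\begin{cases}+1,&\text{if }(U+\tau_{E,j})\bmod1<\frac12\big(1+\theta_{B,j}\,g(x)\big),\\-1,&\text{otherwise,}\end{cases}\qquad j\le D.$$

All other digits are zero, and the fractional part of $Y$ is independent and uniform. We call the family $(L_x)$ a *stage* with parameters $(n,w)$.

Take finitely or infinitely many stages $L_x^{(l)}$, $l\ge1$, with parameters $(n_l,w_l)$, where $w_l=4^{-l}$. Let them use disjoint digit positions, and put

$$P_x=\sum_lw_lL_x^{(l)}+\Big(1-\sum_lw_l\Big)\mathrm{Unif}[0,1).$$

*These laws belong to $\mathcal D$ for all parameter values.* A joint density exists. The regression function of the digit $(B,j)$ in stage $l$ is $w_l\theta_{B,j}\,g\,1_B$, which has Hölder constant at most $1$.

Consider the Rademacher average $\mathbb E\|\sum_{i\le k}\varepsilon_i\varphi(Y_i)\|$ for one stage. Under $L_x$, each nonzero digit equals $2\cdot1_A(U)-1$ for an arc $A$ of the circle. Sort the $U_i$ and let $\zeta_j$ be the partial sums of the corresponding signs. The supremum is at most $4\max_j|\zeta_j|+|\zeta_k|$. By Doob's inequality its mean is at most $9\sqrt k$.

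Under the marginal law $\int_IL_x\,dx$, let $\nu^*$ be the largest number of design points in one cube. The variances of the $N$ counts sum to at most $k$, so
$$\mathbb E\nu^*\le k/N+\sqrt k.$$
If $k\le N^2$, the Rademacher average is at most $\mathbb E\nu^*\le2\sqrt k$. If $k>N^2$, the maximal inequality for sub-Gaussian variables bounds it by

$$\mathbb E\sqrt{2\nu^*\log(2ND)}\le\sqrt{2\cdot(2k/N)\cdot2N}\le3\sqrt k.$$

For the mixture, condition on the number of observations from each stage. Under the marginal law or any $P_x$, the digits of the stages $l\ge l_0$ have Rademacher average at most
$$9\sqrt k\sum_{l\ge l_0}\sqrt{w_l}\le9\cdot2^{1-l_0}\sqrt k.$$
For $l_0=1$, (3.1) gives the inequality in (2.1). The earlier stages use finitely many digits, so letting $l_0\to\infty$ gives the Donsker property [21, Theorem 1.5.6].

*The testing bound.* Make all signs and shifts independent and uniform. Fix a stage with parameters $(n,w)$ and a point $x$ in the interior of one of its cubes $B$. We claim that

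$$\mathbb P\{\|T_n(x)-m(x)\|<wg(x)\}\le2w+\exp\big(-\tfrac14(3/2)^N\big).\tag{4.2}$$

Condition on the design points, on the stage used by each observation, and on the parameters of the other stages. Except with probability $2w$, the design points lie in distinct sets $E$, and at most $nh^d$ observations of this stage lie in $B$. Assume both.

Each observation of this stage then uses a fresh vector of shifts. After integrating out the shifts, its $D$ nonzero digits are independent given $\theta$. The signs $\theta_{B,j}$, $j\le D$, therefore give $D$ independent testing problems.

For $0\le a\le1/2$, the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le3a^2$. Since $g\le h^\alpha/2$, the divergence in each testing problem is at most

$$\tfrac34\,nh^{2\alpha+d}\le N/4.$$

The Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [20, Lemma 2.6] shows that each problem has Bayes error at least $e^{-N/4}/4$. Any rule thus recovers all $D$ signs with probability at most

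$$\big(1-\tfrac14e^{-N/4}\big)^{2^N}\le\exp\big(-\tfrac14(3/2)^N\big).$$

On the event in (4.2), the signs of the coordinates of $T_n(x)$ recover all of them. This proves (4.2).

*Lower bound in (a).* Use one stage, so that $w=1/4$. Since $N\ge3$, the right side of (4.2) is less than $0.94$. Moreover $wg(t)\ge h^\alpha/16\ge\pi_n/96$. The Bayes risk at $t$ is therefore at least an absolute constant times $\pi_n$.

*Proof of (b).* Choose $n_l\uparrow\infty$ with $\gamma_{n_l}\le16^{-l}\pi_{n_l}$. The points within $2^{-l}h_l$ of the boundary of their cube in stage $l$ occupy volume at most $2d\,2^{-l}$. Hence, for $x=t$ and for almost every $x$,

$$w_lg_l(x)\ge8^{-l}\pi_{n_l}/12\quad\text{for all large }l.$$

The right side of (4.2) tends to zero along the stages. So for each such $x$, with probability one under the joint law,
$$\|T_{n_l}(x)-m(x)\|\ge2^l\gamma_{n_l}/12\quad\text{for infinitely many }l.$$
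By Fubini's theorem, almost every value of the parameters gives a law in $\mathcal D$ with the required property. ∎
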